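# The Price of Entropy: Sharp Variance Guarantees for Entropic Projection Under Distribution Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

Entropic Projection Alignment (EPA) reweights a source sample with the maximum-entropy weights that match chosen target moments, and it relies on entropy to keep the variance low. We determine how much variance this can cost. The answer depends on one combinatorial parameter $\kappa$ of the feature map. ① Uniformly over reference measures, the projection satisfies $\|\Pi w\|_q\le\|w\|_p$ if the conjugate exponents obey $q'\ge\kappa p'$, and it is unbounded otherwise. ② With $n$ source points, the worst-case loss of effective sample size is a factor of order $n^{1-1/\kappa}$, and we find the exact leading constant. ③ Under a bounded density ratio and perfect alignment, with $m$ target points and $\kappa\geq2$, the worst-case squared error of EPA has order $n^{-2/\kappa}+1/m$. Quadratic weights achieve $1/n+1/m$. Two ten-bin features already give EPA the rate $n^{-1/5}$.

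## 1 Introduction

A model's risk on an unlabelled target domain can be estimated by reweighting labelled source data. Amoukou et al. (2026) require the weights to match the target moments of a feature map $\Phi$, in practice a collection of ten-bin histograms. If $\Phi$ is aligned with the model class, every matching weight vector removes the discrepancy between the domains. The choice among these vectors then governs the variance, through the effective sample size $N(\lambda)=1/\sum_i\lambda_i^2$.

Their method, EPA, chooses the vector of maximum entropy. They support this choice with the bound $\sum_i\lambda_i^2\le 1/n+2\,\mathrm{KL}(\lambda\|\mathrm{uniform})$, and note that EPA need not maximise $N$. Under a fixed shift of the histograms, this bound does not tend to zero. It leaves open whether EPA is within a constant factor of the best matching weights, and whether it has any uniform rate of convergence.

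We settle both questions. A constant factor holds only when moment matching reduces to reweighting the cells of a single partition. For every other finite-valued feature map the loss is polynomial in $n$, and we identify the exponent. For feature maps with infinitely many values, no uniform polynomial rate exists.

**Related Works.** EPA is an I-projection (Csiszár, 1975). The same weights are known as entropy balancing (Hainmueller, 2012) and, for histograms, as raking (Deming and Stephan, 1940). Their minimum-variance counterparts are the stable balancing weights of Zubizarreta (2015). Existing comparisons are reassuring about entropy. Deville and Särndal (1992) show that calibration distances are asymptotically equivalent when the adjustment vanishes. Zhao and Percival (2017) prove double robustness and asymptotic normality for a fixed distribution. Schennach (2007) shows that exponential tilting stays root-$n$ consistent in misspecified settings where empirical likelihood does not. Our bounds are uniform over distributions, and they separate entropy from both quadratic weights and empirical likelihood.

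The closest worst-case results concern computation. Straszak and Vishnoi (2019) bound the dual variables of maximum-entropy problems and their sensitivity to the moments. Franks and Reichenbach (2021), building on Alon and Vu (1997) and Kravtsov (2007), show that three-way scaling is exponentially worse conditioned than two-way scaling. Section 5 finds the same transition in a statistical rate.

We use conformal circuit decompositions (Rockafellar, 1969) and the circuit equations of exponential families (Rauh et al., 2011). Our $\kappa$ is a variant of the circuit imbalance of linear programming (Ekbatani et al., 2021), although that measure equals 1 for all two-way tables. The dichotomy in Theorem 3.2 has the form of Nelson's (1973) hypercontractivity theorem. We know of no earlier inequality of this kind for I-projections.

## 2 Entropic Projection and Its Circuits

**Notations.** Let $\Phi:\mathcal X\to\mathbb R^k$ be non-constant. The elements of $\mathcal A=\Phi(\mathcal X)$ are called *cells*. For $p\in(1,\infty]$, let $1/p+1/p'=1$. For a probability vector $\alpha$, write $\alpha(f)=\sum_i\alpha_if_i$. Given inputs $x_1,\dots,x_n$ and a reference probability vector $\pi>0$, put $\mathbb E_\pi f=\pi(f)$ and $\|f\|_p=(\mathbb E_\pi|f|^p)^{1/p}$.

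**Definition 2.1 (Entropic projection).** For $w\in[0,\infty)^n$, let $\Pi w$ be the unique solution of
$$\min_{v\ge0}\ \mathbb E_\pi[v\log v]\quad\text{s.t.}\quad \mathbb E_\pi[v\,(1,\Phi)]=\mathbb E_\pi[w\,(1,\Phi)].$$

We have $\Pi(tw)=t\,\Pi w$ for $t>0$. If $\pi$ is uniform and $w/n$ is any probability vector matching the target moment, then $\Pi w/n$ is the vector of EPA weights.

**Definition 2.2 (Circuit exponent).** A *dependence* of a family of points $(z_i)$ is a nonzero, finitely supported vector $c$ with $\sum_ic_i(1,z_i)=0$. A *circuit* is a dependence of inclusion-minimal support, scaled so that $c=\alpha-\beta$ for probability vectors $\alpha,\beta$ with disjoint supports. Define
$$\kappa=\kappa(\Phi)=\sup\{1/|c_z|:\ c\text{ is a circuit of }\mathcal A,\ c_z\ne0\},$$
and set $\kappa=1$ if there is no circuit.

A circuit is a minimal way to move one unit of mass without changing the moments. A circuit of $\mathcal A$ has at least three points, so either $\kappa=1$ or $\kappa\ge2$.

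**Lemma 2.3.** Let $v=\Pi w$. There are finitely many $T_j>0$ and circuits $\alpha^j-\beta^j$ of $(\Phi(x_i))_{i\le n}$ such that
$$\pi_i(v_i-w_i)_+=\sum_jT_j\alpha^j_i,\qquad \pi_i(w_i-v_i)_+=\sum_jT_j\beta^j_i. \tag{1}$$
All nonzero entries of $\alpha^j$ and $\beta^j$ are at least $1/\kappa$. Moreover, $v>0$ on their supports, and
$$\alpha^j(\log v)=\beta^j(\log v). \tag{2}$$

These facts are standard. Appendix A gives the short proof.

## 3 Bounding the Weights

By definition, the projection improves on every feasible vector in relative entropy. Variance depends on a higher moment, which leads to our main question:

> *If well-spread matching weights exist, how well spread must the entropic weights be?*

**Example 3.1 (Two ten-bin features).** Let $s=3^{10}$. Place $s$ source points in each cell $(b,b)$ for $b\le10$, and in each cell $(b,b+1)$ for $b\le9$. Place one point in $(10,1)$. Then $n=1{,}121{,}932$. Let the target be uniform on the diagonal, and match both marginal histograms.

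Equal weights on the diagonal points are feasible. Each is below $2/n$, and they have $N=590{,}490$. In general, a feasible vector gives a common mass $t$ to the ten off-diagonal cells and $\frac1{10}-t$ to the diagonal cells. Entropy is maximal when
$$t\,(t/s)^9=\big((\tfrac1{10}-t)/s\big)^{10},$$
that is, at $t=1/40$. EPA gives this weight to the single point in $(10,1)$, so it has $N<1600$.

The next theorem describes exactly how far this effect can go.

**Theorem 3.2 (Contraction or blow-up).** For every $\Phi$ and all $p,q\in(1,\infty]$,
$$\sup_{n,\ (x_i),\ \pi,\ w\ne0}\ \frac{\|\Pi w\|_q}{\|w\|_p}=\begin{cases}1&\text{if }q'\ge\kappa p',\\ \infty&\text{otherwise.}\end{cases}$$
The same holds when $\pi$ is required to be uniform.

See Appendix B for the proof. The inequality needs no lower bound on cell probabilities and no distance from the boundary of the moment polytope.

**Corollary 3.3.** Let $2\le\kappa<\infty$. If some matching weight vector has all entries at most $M/n$, then the EPA weights satisfy
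$$\sum_i\lambda_i^2\le M^2n^{-2/\kappa}.$$

*Proof.* Take $p=\infty$ and $q'=\kappa$, so that $q\le2$. Then $(\sum_i\lambda_i^2)^{1/2}\le(\sum_i\lambda_i^q)^{1/q}=n^{-1/\kappa}\|n\lambda\|_q\le Mn^{-1/\kappa}$. ∎

**Remark 3.4 (Population form).** Let $\mathcal A$ be finite, let $Q\ll P$, and let $P^\star$ be the I-projection of $P$ onto the moments of $Q$. Apply Theorem 3.2 to the cells, with $w=\mathbb E_P[dQ/dP\mid\Phi]$. In terms of Rényi divergences, this gives
$$D_q(P^\star\|P)\le\kappa\,D_p(Q\|P)\qquad\text{when }q'=\kappa p'.$$

### 3.1 Effective Sample Size

**Definition 3.5 (Price of entropy).** Let $\rho_n(\Phi)=\sup N(\omega)/N(\lambda)$. The supremum is over samples of size $n$ and probability vectors $\omega$, and $\lambda$ denotes the EPA weights for the moment $\sum_i\omega_i\Phi(x_i)$.

**Theorem 3.6 (The price of entropy).**

(a) For all $n$, we have $\rho_n\le n^{1-1/\kappa}$. If $2\le\kappa<\infty$, then
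$$\rho_n=\frac{1+o(1)}{4\kappa}\Big(\frac n{\kappa-1}\Big)^{1-1/\kappa}.$$
If $\kappa=\infty$, then $\rho_n=n^{1-o(1)}$.

(b) Uniformly over all feature maps in all dimensions,
$$\rho_n\le(C_*+o(1))\frac n{\log^2n},\qquad C_*=\max_{t,y>0}\frac{t^2y}{(1+y)^2(e^t+y)}\approx0.1217.$$
Equality holds for $\Phi(x)=x$ on $[0,1]$.

See Appendix C for the proof. Two binary features have price asymptotic to $\sqrt n/8$. Matching the mean of one bounded variable is asymptotically as costly as any feature map can be.

## 4 Estimating the Target Risk

We now show that the loss occurs with i.i.d. data, under assumptions favourable to EPA.

Fix $\Phi$ and $M>1$. Let $\mathcal C_M$ be the class of covariate shifts with $dQ_X/dP_X\le M$ and a loss $L\in[0,1]$ whose conditional mean $\mathbb E[L\mid X=x]$ is an affine function of $\Phi(x)$. The last condition holds, for example, if $\Phi$ is aligned for the binary 0–1 loss in the sense of Amoukou et al. (2026), and the labels come from a hypothesis in the class with a constant flip probability.

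We observe $n$ source pairs $(X_i,L_i)$ and $m$ independent target inputs. As in EPA, let $\hat s$ be the Euclidean projection of the empirical target moment $\hat\mu_Q$ onto $\operatorname{conv}\{\Phi(X_i)\}$. For $\gamma>0$, put
$$\psi_\gamma(x)=\frac{x^\gamma}{\gamma(\gamma-1)}\quad(\gamma\ne1),\qquad \psi_1(x)=x\log x.$$
Let $\lambda$ minimise $\sum_i\psi_\gamma(n\lambda_i)$ over probability vectors with moment $\hat s$, and set $\hat\epsilon_\gamma=\sum_i\lambda_iL_i$. Thus $\gamma=1$ is EPA, and $\gamma=2$ maximises $N$.

**Theorem 4.1 (Entropy is the critical divergence).** Let $2\le\kappa<\infty$. For all sufficiently large $n$ and $m$,
$$\sup_{\mathcal C_M}\mathbb E\big(\hat\epsilon_\gamma-\mathbb E_QL\big)^2\ \asymp\ \frac1m+\begin{cases}1/n&\gamma>1,\\ n^{-2/\kappa}&\gamma=1,\\ 1&\gamma<1.\end{cases}$$
The constants depend only on $\Phi$, $M$ and $\gamma$. If $\kappa=\infty$, then for every $\delta>0$ the worst-case error of EPA is at least $c_\delta n^{-\delta}$ for large $n$ and $m$.

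See Appendix D for the proof. EPA therefore loses uniform root-$n$ consistency as soon as $\kappa>2$, however close $M$ is to 1.

**Remark 4.2.** At an interior optimum, every circuit satisfies $\alpha(\psi_\gamma'(v))=\beta(\psi_\gamma'(v))$. For $\gamma>1$, the derivative is bounded below, so small weights cannot offset a huge one. For $\gamma<1$, it is bounded above, so a huge weight barely affects the equation. The logarithm is unbounded in both directions, and the entries of the circuit determine the trade-off.

## 5 Computing the Exponent

It remains to evaluate $\kappa$ for the feature maps used with tabular data.

**Theorem 5.1 (Histograms and trees).**

(a) We have $\kappa=1$ exactly when $\mathcal A$ is affinely independent, as for one histogram or the leaves of one tree. We have $\kappa<\infty$ exactly when $\mathcal A$ is finite.

(b) Let $\Phi$ list the indicators of two finite partitions, such as the leaves of two trees. Form the bipartite graph joining parts that intersect. Then $\kappa$ is half the length of its longest cycle, or 1 if it is a forest. For a full $B_1\times B_2$ table, $\kappa=\min(B_1,B_2)$.

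(c) Let $\Phi$ consist of $d\ge3$ histograms with $B\ge2$ bins each, where all combinations of bins can occur. Put $k=d(B-1)$. Then
$$2^B-1\le\kappa\le\tfrac12(k+2)(d+1)^{(k+1)/2}.$$
As $d\to\infty$, uniformly in $B$, we have $\log\kappa=(\tfrac12+o(1))\,k\log d$.

See Appendix E for the proof. With ten bins, the source term in Theorem 4.1 is $n^{-1/5}$ for two features. For three or more, its exponent is at most $2/1023$. The binned model score that EPA also matches counts as one more histogram, with $\kappa$ computed on the combinations that can occur.

**Remark 5.2 (Equal-frequency bins).** Exactly uniform source marginals do not remove the price. Take any sample on $d$ features with $B$ bins. For each $t=0,\dots,B-1$, make a copy with all bin labels shifted by $t$ modulo $B$, and give it an extra feature equal to $t$. All $d+1$ marginals are now uniform. Keeping the target on copy $0$ forces zero weight on the other copies. Both effective sample sizes are unchanged, and $n$ is multiplied by $B$.

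## 6 Conclusion

Entropy controls the variance of moment-matching weights to the extent measured by $\kappa$. Binning is what makes a uniform polynomial rate possible, but the exponent deteriorates quickly as histograms are combined. Replacing KL by any power divergence with $\gamma>1$ restores the parametric rate and keeps the same moment constraints.

These are worst-case statements. The hard distributions contain a cell of probability $1/n$, so they are consistent with fixed-distribution asymptotics and with the good empirical results reported for EPA. Theorem 4.1 also treats $\Phi$ as fixed and does not track how its constants depend on the dimension.

---

# Supplementary Materials

## A Proof of Lemma 2.3

We use the conformal decomposition theorem (Rockafellar, 1969; Ekbatani et al., 2021, Lemma 2.1). It states that every vector $c$ in a subspace of $\mathbb R^n$ is a finite sum of support-minimal vectors of that subspace, each agreeing in sign with $c$ wherever it is nonzero. Applying it to $c_i=\pi_i(v_i-w_i)$ gives (1). This step uses only that $v$ and $w$ have the same moments.

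A circuit of $(\Phi(x_i))$ is either a pair of equal feature vectors, with entries $\pm1$, or a copy of a circuit of $\mathcal A$. Its nonzero entries therefore have size at least $1/\kappa$.

On the support of $\alpha^j$ we have $v>w\ge0$. Hence $v+\varepsilon(\beta^j-\alpha^j)/\pi$ is feasible for small $\varepsilon>0$. If $v$ vanished somewhere on the support of $\beta^j$, the objective would have derivative $-\infty$ in this direction, contradicting optimality. So both signs of $\varepsilon$ are feasible, and setting the derivative to zero gives (2). ∎

## B Proof of Theorem 3.2

### B.1 The contraction

Since $\Pi1=1$, the supremum is at least 1. If $\kappa=1$, the constraints fix the mass of each cell. Then $\Pi w=\mathbb E_\pi[w\mid\Phi]$, and $\|\Pi w\|_q\le\|w\|_p$ for $q\le p$.

Let $2\le\kappa<\infty$. Norms are monotone and continuous in the exponent, so we may assume $p<\infty$ and $q'=\kappa p'$. Put $a=q-1$, $b=p-1$ and $\theta=1/\kappa$. Then $0<a<\min(1,b)$ and
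$$\frac{\kappa a}b+(\kappa-1)a=1. \tag{3}$$
Write $h_c(v)=(v^c-1)/c$, and define
$$\ell(v)=\begin{cases}1-1/v&v\le1,\\h_a(v)&v\ge1,\end{cases}\qquad u(v)=\begin{cases}\log v&v\le1,\\h_b(v)&v\ge1,\end{cases}$$
$$\Delta(w,v)=\frac{w^p-1}p-\frac{v^q-1}q-(w-v).$$
We first bound $\Delta$ below by lines of slopes $\ell/q'$ and $u/q'$, and then compare these slopes along circuits.

**Lemma B.1.** For $v>0$ and $h\in\{\ell(v),u(v)\}$,
$$q'\Delta(w,v)\ge h\,(w-v)\quad\text{for all }w\ge0. \tag{4}$$

*Proof.* Fix $v$, and call $h$ *admissible* if (4) holds. The admissible values form an interval. Since $\sup_{w\ge0}(gw-w^p/p)=g_+^{p'}/p'$, the value $h$ is admissible exactly when
$$S(h):=v\,(h-h_a(v))+v-1-\kappa\big[(1+h/q')_+^{p'}-1\big]\ge0.$$

**Step 1: $h_a(v)$ is admissible for every $v>0$.** Put
$$F(v)=(1+h_a(v)/q')^{p'}=(1/q'+v^a/q)^{p'}.$$
This is a power mean of $(1,v)$ of order $a\le1$, raised to the power $ap'=q/\kappa\le1$. Hence $F$ is concave. Since $F(1)=1$ and $F'(1)=1/\kappa$, we get $\kappa(F(v)-1)\le v-1$, which is $S(h_a(v))\ge0$.

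**Step 2: the case $v\ge1$.** By convexity,
$$\frac{w^p-1}p\ge\frac{v^p-1}p+v^b(w-v)\ge\frac{v^q-1}q+v^b(w-v).$$
So $q'(v^b-1)$ is admissible. As $q'b\ge1$, we have $h_a(v)\le h_b(v)\le q'(v^b-1)$. Thus $h_b(v)$ is admissible too.

**Step 3: the case $v\le1$.** Since $1-1/v\le\log v\le h_a(v)$, it suffices to treat $h=-y$, where $y=1/v-1$. Here
$$S(-y)=\kappa\big[1-(1-y/q')_+^{p'}\big]-v\,h_a(v)-2(1-v).$$
If $y\ge q'$, this is at least $\kappa-2\ge0$.

Otherwise put $\eta=(p'-1)/q'$. The bound $(1-x)^{p'-1}\le1/(1+(p'-1)x)$ at $x=y/q'$ gives
$$\kappa\big[1-(1-y/q')^{p'}\big]\ge\frac y{1+\eta y}.$$
Jensen's inequality, followed by Bernoulli's inequality, gives
$$-h_a(v)=\int_v^1t^{a-1}dt\ge(1-v)\Big(\frac{1+v}2\Big)^{a-1}\ge\frac{1-v}{1-(1-a)(1-v)/2}=\frac y{1+qy/2}.$$
Using $1-v=yv$, we obtain
$$S(-y)\ge y^2v\Big[\frac{1-\eta}{1+\eta y}-\frac{q/2}{1+qy/2}\Big].$$
Now $\eta=1/\kappa-1/q'\le1/q-1/2$ and $1<q<2$. Hence $\eta\le q/2\le3/2-1/q\le1-\eta$, and the bracket is non-negative. ∎

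The lower bound on circuit entries is used through the following inequality. Suppose the nonzero entries of a probability vector $\alpha$ are at least $\theta$, and let $f\ge0$ and $X=\alpha(f)$. Then $f\le X/\theta$ on the support of $\alpha$. Bounding the exponential by its chord on $[0,X/\theta]$ gives
$$\alpha(e^{af}-1)\le\theta\,(e^{aX/\theta}-1). \tag{5}$$

**Lemma B.2.** Every circuit $\alpha-\beta$ in Lemma 2.3 satisfies $\alpha(\ell(v))\le\beta(u(v))$.

*Proof.* Put $f=\log v$, $X=\alpha(f_+)$ and $Y=\alpha(f_-)$. The function $U(x)=u(e^x)$ is convex, so (2) gives $\beta(u(v))\ge U(X-Y)$. If $X=0$, then $\alpha(\ell(v))\le\alpha(\log v)=U(-Y)$, and we are done.

Otherwise choose $i_0$ in the support of $\alpha$ with $f_{i_0}>0$. Apply (5) to $f_+$. Apply Jensen's inequality to $e^{f_-}$ under the probability vector $(\alpha-\theta\delta_{i_0})/(1-\theta)$. Together these give $\alpha(\ell(v))\le I(X)-J(Y)$, where
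$$I(X)=\frac\theta a(e^{aX/\theta}-1),\qquad J(Y)=(1-\theta)(e^{Y/(1-\theta)}-1).$$
Let $Y_0=\min(X,Y)$. By (3), the identity
$$\frac{aX}\theta=\frac{\kappa a}b\cdot b(X-Y_0)+(\kappa-1)a\cdot\frac{Y_0}{1-\theta}$$
is a convex combination. Convexity of the exponential yields $I(X)\le U(X-Y_0)+J(Y_0)$.

If $Y\le X$, this proves the lemma. If $Y>X$, then $J'\ge1$ gives $I(X)-J(Y)\le J(X)-J(Y)\le X-Y=U(X-Y)$. ∎

To finish, scale $w$ so that $v=\Pi w$ has $\|v\|_q=1$. Use (4) with $h=u(v)$ where $w\ge v$, and with $h=\ell(v)$ where $w<v$. Points with $v=0$ have $w=0$ by Lemma 2.3, and $\Delta(0,0)\ge0$. Since $\mathbb E_\pi w=\mathbb E_\pi v$, the decomposition (1) gives
$$\frac{q'}p\big(\|w\|_p^p-1\big)=q'\,\mathbb E_\pi\Delta(w,v)\ge\sum_jT_j\big[\beta^j(u(v))-\alpha^j(\ell(v))\big]\ge0.$$
Therefore $\|w\|_p\ge1=\|v\|_q$.

### B.2 The blow-up

Let $\pi$ be uniform. If $\kappa=1$ and $q>p$, let $w$ be the indicator of a point that is alone in its cell. Then $\Pi w=w$, and the ratio of norms is $n^{1/p-1/q}\to\infty$.

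Now let $\alpha-\beta$ be any circuit of $\mathcal A$ with a cell $z_0$ such that $\theta:=\alpha_{z_0}\le1/2$. Build a sample of size $n=1+s+r$, with $r,s\to\infty$, as follows:

- Put one point in $z_0$.
- Put $s$ points in the other cells of $\alpha$, with counts $n_z\sim s\alpha_z/(1-\theta)$.
- Put $r$ points in the cells of $\beta$, with counts $n_z\sim r\beta_z$.

Let $w=n\beta_z/n_z$ on cell $z$. Then $\|w\|_p\sim(n/r)^{1/p'}$ and $N(w/n)\sim r$.

Every dependence on these cells is a multiple of the circuit. The feasible cell masses are therefore $T\alpha+(1-T)\beta$ for $T\in[0,1]$. The entropy maximiser is constant within cells and has $0<T<1$. Its first-order condition is
$$\prod_z(T\alpha_z/n_z)^{\alpha_z}=\prod_z\big((1-T)\beta_z/n_z\big)^{\beta_z}.$$
Hence
$$\frac T{1-T}=(1+o(1))\,\frac{H_\theta\,s^{1-\theta}}r,\qquad H_\theta=\theta^{-\theta}(1-\theta)^{-(1-\theta)}. \tag{6}$$
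For a three-point circuit, (6) holds without the $o(1)$.

Take $r\sim H_\theta n^{1-\theta}$. Then $s\sim n$ and $T\to1/2$. The point in $z_0$ receives weight $\theta T$, so
$$\frac{\|\Pi w\|_q}{\|w\|_p}\ge c\,n^{1/q'-\theta/p'},\qquad \rho_n\ge(1+o(1))\,\frac{\theta^2H_\theta}4\,n^{1-\theta}. \tag{7}$$
If $q'<\kappa p'$, we can choose the circuit so that $\theta q'<p'$. The first ratio then diverges. ∎

## C Proof of Theorem 3.6

Let $\pi$ be uniform, so that $\rho_n=\sup\|\Pi w\|_2^2/\|w\|_2^2$. Normalise $\|w\|_2=1$, and put $v=\Pi w$ and $\zeta=(v-w)_+$. Since $\mathbb E_\pi\zeta\le\mathbb E_\pi v\le1$, every $\sigma>0$ satisfies
$$\|v\|_2\le1+\sqrt\sigma+\|\zeta\mathbf 1_{v>\sigma}\|_2. \tag{8}$$

### C.1 Part (a)

For $\kappa=\infty$, combine the trivial bound $\rho_n\le n$ with (7) for arbitrarily small $\theta$.

For finite $\kappa$, put $\theta=1/\kappa$ and $q=2/(2-\theta)$, so that $q'=2\kappa$. Every vector satisfies
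$$\|f\|_2^2\le n^{1-\theta}\|f\|_q^2. \tag{9}$$
Theorem 3.2 now gives $\rho_n\le n^{1-\theta}$.

For $\kappa\ge2$, the claimed asymptotic value equals $Kn^{1-\theta}$ with $K=\theta^2H_\theta/4$. The lower bound is (7). For the upper bound, put $a=q-1$ and $\tau=n^{1/8}$.

Consider one circuit $\alpha-\beta$ from (1), and let $X=\alpha((\log(v/\tau))_+)$. If $X>0$, choose $i_0$ in the support of $\alpha$ with $v_{i_0}>\tau$. Put $\alpha'=(\alpha-\theta\delta_{i_0})/(1-\theta)$. By (2),
$$\beta(\log v)=\theta\log\tau+X+(1-\theta)\,\alpha'(\log(v\wedge\tau)).$$
The AM–GM inequality and $\alpha'\le\alpha/(1-\theta)$ give
$$\tau^\theta e^X\le\beta(v)\Big(\frac{\alpha(1/(v\wedge\tau))}{1-\theta}\Big)^{1-\theta}.$$
By (5), $\alpha((v^a-\tau^a)_+)\le\theta(\tau^\theta e^X)^{a/\theta}$. Since $a/\theta=1/(2-\theta)$,
$$\alpha\big((v^a-\tau^a)_+\big)\le\theta\,\beta(v)^{\frac1{2-\theta}}\Big(\frac{\alpha(1/(v\wedge\tau))}{1-\theta}\Big)^{\frac{1-\theta}{2-\theta}}. \tag{10}$$
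This also holds when $X=0$, because the left side is then zero.

By (1),
$$\sum_jT_j\beta^j(v)=\mathbb E_\pi[(w-v)_+v]\le\tfrac14,\qquad\sum_jT_j\,\alpha^j\Big(\frac1{v\wedge\tau}\Big)\le1+\frac1\tau.$$
Sum (10) with weights $T_j$ and apply Hölder's inequality:
$$\big(\mathbb E_\pi[\zeta(v^a-\tau^a)_+]\big)^{2-\theta}\le K(1+1/\tau)^{1-\theta}.$$
Where $v>\tau^2$, we have $v^a-\tau^a\ge(1-\tau^{-a})\zeta^a$. Hence $\|\zeta\mathbf 1_{v>\tau^2}\|_q^2\le K+o(1)$. Now apply (9), and then (8) with $\sigma=\tau^2=o(n^{1-\theta})$. ∎

### C.2 Part (b)

**Upper bound.** Put $\sigma=n/\log^3n$ and $t_j=\alpha^j(\mathbf 1_{v>\sigma})$. Let
$$Z=\sum_jT_jt_j=\mathbb E_\pi[\zeta\mathbf 1_{v>\sigma}],$$
$$A_j=\beta^j\Big(\frac{w^2}{w-v}\Big),\qquad B_j=\alpha^j\Big(\frac1v\Big)+t_j+\beta^j\Big(\frac1{w-v}\Big).$$
By (1), we have $\sum_jT_jA_j\le1$ and
$$\sum_jT_jB_j\le\pi\{v>w\}+Z+\pi\{w>v\}\le1+Z.$$

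Fix $j$. Let $G$ be the geometric mean of $v$ under $\beta^j$, which by (2) is also its geometric mean under $\alpha^j$. On the support of $\beta^j$ put $y_i=v_i/(w_i-v_i)$, and let $y$ be its geometric mean under $\beta^j$. By AM–GM and the convexity of $\log(1+e^x)$,
$$A_j=\sum_i\beta^j_iv_i\frac{(1+y_i)^2}{y_i}\ge G\,\frac{(1+y)^2}y,\qquad\beta^j\Big(\frac1{w-v}\Big)\ge\frac yG.$$
Another application of AM–GM gives
$$\alpha^j(1/v)+t_j\ge\prod_{i:\,v_i\le\sigma}v_i^{-\alpha_i^j}\ge\frac{\sigma^{t_j}}G.$$
By the definition of $C_*$, it follows that
$$A_jB_j\ge\frac{(1+y)^2(\sigma^{t_j}+y)}y\ge\frac{(t_j\log\sigma)^2}{C_*}.$$
Cauchy–Schwarz now yields $Z\log\sigma\le\sqrt{C_*(1+Z)}$. Therefore $Z^2\le(C_*+o(1))/\log^2n$. Since $\|\zeta\mathbf 1_{v>\sigma}\|_2^2\le nZ^2$, the bound follows from (8).

**Lower bound.** Let $(t,y)$ attain $C_*$, and put $\theta=t/\log n$. Use the construction of Appendix B.2 with
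$$\alpha=\theta\delta_1+(1-\theta)\delta_0,\qquad\beta=\delta_\theta,\qquad z_0=1,\qquad r\sim\frac{ny}{e^t+y}.$$
Then $H_\theta\to1$, $s^{-\theta}\to e^{-t}$ and $s/r\to e^t/y$. By (6), $T\to1/(1+y)$. Hence $\rho_n\ge r\theta^2T^2\sim C_*n/\log^2n$. ∎

## D Proof of Theorem 4.1

When $\kappa<\infty$, the set $\mathcal A$ is finite by Theorem 5.1(a). Write $|\cdot|$ for the Euclidean norm. Let $R$ be an affine function with $\mathbb E[L\mid X]=R(\Phi(X))$, and put $\mu_Q=\mathbb E_Q\Phi$. Conditionally on all inputs, the mean squared error is
$$\big(R(\hat s)-R(\mu_Q)\big)^2+\sum_i\lambda_i^2\operatorname{Var}(L\mid X_i). \tag{11}$$

### D.1 Upper bounds

The next lemma combines the exchange argument of separable convex optimisation (Hochbaum and Shanthikumar, 1990) with a compactness argument in the style of Stewart (1989).

**Lemma D.1.** Let $\mathcal A$ be finite. Let $v$ and $\tilde v$ minimise $\mathbb E_\pi\psi_\gamma$ over non-negative vectors with $(1,\Phi)$-moments $\nu$ and $\tilde\nu$, respectively. Then $\|v-\tilde v\|_1\le C_\Phi|\nu-\tilde\nu|$, with $C_\Phi$ independent of the sample and of $\pi$.

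*Proof.* Both minimisers are constant on cells, by strict convexity. Let $g\in\mathbb R^{\mathcal A}$ be the difference of their cell masses. Let $\mathcal K$ be the closed cone of vectors that agree in sign with $g$ wherever they are nonzero.

Suppose $\mathcal K$ contains a dependence $c$, scaled so that $|c_z|\le|g_z|/2$ for all $z$. Subtract $c$ from the cell masses of $v$, and add it to those of $\tilde v$. Both vectors stay feasible. In each affected cell their values move closer and keep the same sum. The sum of the two objectives strictly decreases, which is a contradiction.

By compactness, $\sum_z|c_z|\le C|\sum_zc_z(1,z)|$ on $\mathcal K$. There are finitely many such cones, and $g\in\mathcal K$. ∎

The upper bound is trivial for $\gamma<1$, so let $\gamma\ge1$. Take $\pi$ uniform, and put
$$w_i=\frac{dQ_X}{dP_X}(X_i)\le M,\qquad\nu=\mathbb E_\pi[w(1,\Phi)],\qquad\varepsilon=|\nu-(1,\mu_Q)|+|\hat\mu_Q-\mu_Q|.$$
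Both terms of $\varepsilon$ are deviations of bounded i.i.d. averages, so $\mathbb E\varepsilon^2\le C(1/n+1/m)$.

**Step 1: the bias.** Write $\nu=\bar w\,(1,\tilde\mu)$, where $\bar w=\mathbb E_\pi w$ and $\tilde\mu$ lies in the source hull. Then
$$|\tilde\mu-\mu_Q|\le|\bar w\tilde\mu-\mu_Q|+|1-\bar w||\tilde\mu|\le C\varepsilon.$$
As $\hat s$ is the point of the hull nearest to $\hat\mu_Q$, also $|\hat s-\mu_Q|\le C\varepsilon$. Since $0\le R\le1$ on $\mathcal A$, the function $R$ is $C_\Phi$-Lipschitz on the affine hull of $\mathcal A$. The first term of (11) is thus at most $C\varepsilon^2$.

**Step 2: the variance.** Let $v$ minimise $\mathbb E_\pi\psi_\gamma$ with moments $\nu$. Lemma D.1 gives $|\lambda|\le|v/n|+C\varepsilon$.

For $\gamma=1$, Theorem 3.2 gives $|v/n|\le Mn^{-1/\kappa}$, as in Corollary 3.3.

For $\gamma>1$, decompose $v-w$ as in (1). If $v_i>w_i$, then $i$ lies in the support of some $\alpha^j$. Optimality in the feasible direction $(\beta^j-\alpha^j)/\pi$ gives
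$$v_i^{\gamma-1}/\kappa\le\alpha^j(v^{\gamma-1})\le\beta^j(v^{\gamma-1})\le M^{\gamma-1}.$$
The last step uses $v<w\le M$ on the support of $\beta^j$. So $v\le\kappa^{1/(\gamma-1)}M$ everywhere, and $|v/n|\le Cn^{-1/2}$.

Taking expectations in (11) proves the upper bounds.

### D.2 Lower bounds

Fix one input in each cell, and identify it with that cell. It suffices to obtain each term of the rate from a separate member of $\mathcal C_M$.

**The term $1/m$.** Let $P_X=Q_X$ be uniform on two cells, and choose $R$ to differ on them. With probability at least $1/2$, both cells occur in the source sample. Then $\hat s=\hat\mu_Q$, and the first term of (11) has expectation at least $c/m$.

**The term $1/n$.** From now on, let $L$ be a fair coin independent of $X$. Then (11) equals $\frac14\sum_i\lambda_i^2\ge1/(4n)$.

**The case $\gamma\le1$.** Take a circuit $\alpha-\beta$ with $\alpha_{z_0}=\theta\le1/2$. Put $\alpha'=(\alpha-\theta\delta_{z_0})/(1-\theta)$ and
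$$P_X=\frac1n\delta_{z_0}+\Big(1-\frac1M-\frac1n\Big)\alpha'+\frac1M\beta,\qquad Q_X=\beta.$$
The density ratio is at most $M$. Consider the event on which:

- exactly one source point falls in $z_0$;
- every cell of $\alpha'$ has at least half its expected source count;
- the empirical target law $\hat\beta$ satisfies $\hat\beta\ge\beta/2$.

Its probability tends to $1/e$ as $n,m\to\infty$. We may also assume that every cell of $\beta$ occurs in the source sample, since this has probability tending to 1.

On this event $\hat s=\hat\mu_Q$. The feasible cell masses are $\hat\beta+T(\alpha-\beta)$, where $T$ ranges over an interval $[0,T_{\max}]$ with $T_{\max}\ge1/2$. Because $\psi_\gamma'(0+)=-\infty$, the optimum is interior. Thus $v=n\lambda$ satisfies
$$\alpha(\psi_\gamma'(v))=\beta(\psi_\gamma'(v)). \tag{12}$$

Suppose $T\le1/4$. Then $v\ge c$ on the cells of $\beta$, and $v\le CT$ on the cells of $\alpha'$. Also $v=n\theta T$ at $z_0$.

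- For $\gamma=1$, equation (12) gives $c\le(n\theta T)^\theta(CT)^{1-\theta}$. Hence $T\ge c'n^{-\theta}$.
- For $\gamma<1$, it gives $(1-\theta)(CT)^{\gamma-1}\le c^{\gamma-1}$. Hence $T\ge c'$.

These conclusions also hold when $T>1/4$. The point in $z_0$ has weight $\theta T$, so (11) is at least $\theta^2T^2/4$. Take $\theta=1/\kappa$ if $\kappa$ is finite, and $\theta\le\delta/2$ otherwise. ∎

## E Proof of Theorem 5.1

The nonzero entries of a circuit have absolute values in $[1/\kappa,1]$. Any two of them therefore have ratio at most $\kappa$ in absolute value.

**Part (a).** The first claim follows from the definition. A finite set has finitely many circuits, so it has finite $\kappa$.

Conversely, let $\kappa<\infty$, and fix an affine basis $z_0,\dots,z_D\in\mathcal A$ of its affine hull. The barycentric representation of any other cell is a multiple of a circuit, with coefficient 1 on that cell. Its coordinates are at most $\kappa$ in size, so $\mathcal A$ is bounded.

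For distinct cells $z,\tilde z$ outside the basis, write $z-\tilde z=\sum_i\varepsilon_iz_i$ with $\sum_i\varepsilon_i=0$. Decompose the dependence $\delta_z-\delta_{\tilde z}-\sum_i\varepsilon_i\delta_{z_i}$ conformally into circuits. Their weights sum to at least 1. Each circuit has at least three points, so it contains a basis point. Hence $\sum_i|\varepsilon_i|\ge1/\kappa$. The set $\mathcal A$ is bounded and uniformly separated, and therefore finite.

**Part (b).** Cells are the edges of the bipartite graph. A dependence is a nonzero edge function with sum zero at each vertex. Its support has no vertex of degree one, so it contains a cycle. Conversely, each cycle carries a dependence with alternating signs. The circuits are therefore the cycles, and a cycle of length $2l$ has entries $\pm1/l$.

**Part (c).** Drop one bin from each histogram, which does not change the dependences. Put $J=B-1$. The cells are now the sums of coordinate vectors $E_{f,b}$, for $f\le d$ and $b\le J$, that use each feature $f$ at most once.

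*Upper bound.* A circuit has at most $k+2$ points. By Cramer's rule, its entries are proportional to nonzero integer minors of order at most $k+1$ of the matrix with columns $(1,z)$. These are 0–1 columns with at most $d+1$ ones. Hadamard's inequality bounds each minor by $(d+1)^{(k+1)/2}$. Half the sum of their absolute values is therefore at most the stated bound, and the smallest is at least 1.

*The bound $2^B-1$.* Write $X_b,Y_b,Z_b$ for the coordinate vectors of the first three features, and put $X_{J+1}=0$. Consider the two measures
$$\delta_0+\sum_{b=1}^J2^{J-b}\big(\delta_{X_b+Y_b}+\delta_{X_b+Z_b}\big),\qquad 2^J\delta_{X_1}+\sum_{b=1}^J2^{J-b}\,\delta_{X_{b+1}+Y_b+Z_b}.$$
They have disjoint supports, equal first moments, and the same mass $2^B-1$.

In any dependence on these points, the coordinates $Y_b$ and $Z_b$ force the three coefficients at level $b$ to be $(c_b,c_b,-c_b)$. For $b<J$, the coordinate $X_{b+1}$ forces $c_b=2c_{b+1}$. The coordinate $X_1$ and the total mass determine the remaining two coefficients. So the dependence is unique up to scaling, and it gives a circuit with an entry $1/(2^B-1)$.

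*Large $d$.* Alon and Vu (1997) prove that the largest absolute entry of the inverse of an invertible $D\times D$ matrix with 0–1 entries can be $D^{(1/2+o(1))D}$. We link $J$ copies of such a matrix.

Take $D=d-1$. After permuting rows and columns, we obtain independent vectors $u_1,\dots,u_D\in\{0,1\}^D$ with
$$e_1=\sum_it_iu_i,\qquad|t_1|=D^{(1/2+o(1))D}.$$
For $b\le J$, define a linear map $\iota_b$ by $\iota_be_i=E_{i+1,b}$ for $i\ge2$. Set $\iota_be_1=E_{1,b}$ for odd $b$, and $\iota_be_1=E_{2,b}$ for even $b$. Put $\iota_{J+1}=0$ and
$$g_{b,i}=\iota_bu_i+\mathbf 1_{i=1}\,\iota_{b+1}e_1.$$
These vectors are cells, because $\iota_b$ does not use the feature of $\iota_{b+1}e_1$. They form a block triangular system, so they are linearly independent. Since $\sum_it_ig_{b,i}=\iota_be_1+t_1\iota_{b+1}e_1$, telescoping gives
$$\iota_1e_1=\sum_{b=1}^J(-t_1)^{b-1}\sum_it_i\,g_{b,i}.$$
With respect to the affinely independent set $\{0\}\cup\{g_{b,i}\}$, the cell $\iota_1e_1$ thus has a barycentric coordinate of size $|t_1|^J$. Hence
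$$\log\kappa\ge J\log|t_1|=(\tfrac12+o(1))\,k\log d,$$
which matches the upper bound. ∎
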